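# The Largest Gain of Joint Coding in the Successive Refinement of Two Independent Sources

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We ask whether independent sources, each with its own distortion constraints, can be successively refined more cheaply together than separately. For fixed-length codes under the maximum-distortion criterion they can, and for two sources we determine exactly how large the gain can be. Suppose that joint coding achieves the layer rates $(R_1,R_2)$, and allow separate coding an extra rate $\Delta_1$ in the first layer and $\Delta_2$ in total. This suffices for all pairs of general sources if and only if $\Delta_1+\Delta_2\ge\min\{R_1,R_2\}$. It suffices for all pairs of stationary sources with bounded additive distortion measures if and only if $\sqrt{\Delta_1}+\sqrt{\Delta_2}\ge\sqrt{\min\{R_1,R_2\}}$. The worst-case rate factors are therefore $4/3$ and $4-2\sqrt2$, respectively. For $m$ sources at a fixed first-layer rate, the worst-case factor in the second-layer rate is $m$. The proofs use non-asymptotic bounds that attach a set of rate pairs to each source sequence.

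## 1. Introduction

Successive refinement is lossy source coding in two layers. One decoder reconstructs the source sequence from the first codeword alone, and another reconstructs it from both codewords. The rate pairs at which two given distortion levels can be met form the rate-distortion region.

Koshelev [2] and Equitz and Cover [3] studied when both layers can be optimal at once. Rimoldi [4] determined the region for memoryless sources, and Effros [5] treated stationary sources. Finite-blocklength and second-order results appear in [6]–[8]. Matsuta and Uyematsu [1] gave a formula for general sources in the sense of Han [9]. They deduced that the region of a *mixture* of two sources is the intersection of the two regions.

In this paper, we ask the companion question for the *product* of two sources: is its region obtained by coding the sources separately? For memoryless sources the answer is yes. This follows from the single-letter characterization (see [10] for individual distortion constraints) and the inequality $I(X_1,X_2;W)\ge I(X_1;W)+I(X_2;W)$ for independent $X_1,X_2$. With side information at the decoders, Watanabe [11] showed that joint coding can help. To our knowledge, the question has not been studied for general or non-ergodic sources without side information.

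For these sources the answer is no. Describe a code by its first-layer rate and its total rate. Suppose that source 1 has a coarse description of rate 2 that is of no use for its fine description of rate 3. It can then be coded at $(2,5)$ or at $(3,3)$. Let source 2 be a mixture whose components need $(1,1)$ and $(0,3)$, so that it needs $(1,3)$. Separate coding achieves $(3,8)$ or $(4,6)$. A joint encoder can choose the code for source 1 after observing source 2, and achieves
$$(2,5)+(1,1)=(3,3)+(0,3)=(3,6).$$

The main work is to show how far this effect can go. We determine the exact worst-case trade-off between the losses in the two layers, both for two general sources and for two stationary sources with bounded additive distortion measures. Its boundary is a line in the first case and a parabola in the second. In particular, the factor $4/3$ in the example cannot be exceeded by two general sources. For $m$ sources, we determine the worst-case loss at an unchanged first-layer rate, and we show that the rate factor is at most $1.175$ in the stationary case. We also show that a finite-alphabet memoryless source, with one additive distortion measure for both layers, is successively refinable if and only if coding it jointly with an independent source never gives a gain.

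Losses are measured in the first-layer and total rates, as in the work of Lastras and Berger [12] on a different comparison. Our main tool is a set of rate pairs attached to each source sequence. These sets add under independent products, up to logarithmic terms, although rate-distortion regions do not. Pointwise rates for one layer were studied by Kontoyiannis and Zhang [13], and Merhav [14] studied successive refinement of individual sequences with finite-state encoders. The greedy construction used here is classical [15], as is the use of covering arguments in direct-sum problems [16].

Section 2 gives the definitions. Section 3 proves a covering lemma and constructs the pointwise sets, and Section 4 derives inner and outer bounds from them. Section 5 states and proves the main theorems. Section 6 concludes.

## 2. Preliminaries

Logarithms are to base 2, and $|t|^+=\max\{t,0\}$. Vectors in $\mathbb R^2$ are ordered componentwise, $\mathbf 1=(1,1)$, and sums of sets are Minkowski sums. We put
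$$\mathcal C\triangleq\{p\in\mathbb R^2:0\le p_1\le p_2\}.$$

A source is a random variable (RV) $X$ on a set $\mathcal X$, together with reconstruction alphabets $\mathcal Y,\mathcal Z$, non-negative distortion measures $d_1,d_2$, and levels $D_1,D_2\ge0$. All alphabets are finite or countably infinite. A *code* consists of encoders $f_j:\mathcal X\to\{1,\dots,M_j\}$ and decoders $\varphi_j$, $j=1,2$. It *serves* $x$ with tolerance $\gamma\geq0$ if
$$d_1(x,\varphi_1(f_1(x)))\le D_1+\gamma,\qquad d_2(x,\varphi_2(f_1(x),f_2(x)))\le D_2+\gamma .$$
It has *size* $s\in\mathbb R^2_{\ge0}$ if $\log M_1\le s_1$ and $\log M_1M_2\le s_2$.

Consider $m$ independent sources, each with its own alphabets, distortion measures, and levels. A *joint code* is a code for the tuple of sources, and it serves a tuple if all $2m$ constraints hold. A *separate code* is a joint code that is the product of one code for each source. Sizes add under such products.

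A *general source* $\mathbf X=\{X^n\}_{n=1}^\infty$ has an arbitrary distribution and arbitrary distortion measures at each blocklength, with fixed levels. By a *stationary source* we always mean a stationary, possibly non-ergodic, process whose two distortion measures are averages of bounded per-letter functions.

**Definition 1.** For independent general sources $\mathbf X_1,\dots,\mathbf X_m$, the region $\mathcal R_{\rm J}$ consists of all $S\in\mathbb R^2_{\ge0}$ with the following property. For every $\gamma>0$ and all large $n$, some joint code of size $n(S+\gamma\mathbf 1)$ serves $(X_1^n,\dots,X_m^n)$ with tolerance $\gamma$ and probability at least $1-\gamma$. The region $\mathcal R_{\rm S}$ is defined in the same way with separate codes. For $m=1$ we write $\mathcal R(\mathbf X)$.

These regions are closed, and $\sum_i\mathcal R(\mathbf X_i)\subseteq\mathcal R_{\rm S}\subseteq\mathcal R_{\rm J}$.

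**Remark 1.** Layer rates $(R_1,R_2)$ correspond to $S=(R_1,R_1+R_2)$. By the rate transfer in the next proof, $\mathcal R(\mathbf X)\cap\mathcal C$ is the maximum-distortion region of [1] in these coordinates. Separate codes may divide the rates among the sources differently for each $n$. This excludes the artificial gain that would arise if one source were active only for even $n$ and another only for odd $n$.

The following two operations are standard. Until Corollary 1, the tolerance is fixed and is not mentioned.

**Lemma 1.**

(a) Given $K$ codes of size $s$, there is a code of size $s+(\log K+2)\mathbf 1$ that serves every symbol served by at least one of them.

(b) Given codes of sizes $p$ and $q$, there is a code of size $(p_1,p_1+q_2)$ that serves every symbol served by both.

*Proof.* (a) We may assume $s_1\le s_2$. Let $N=\lceil2^{s_2-s_1}\rceil\le 2^{s_2-s_1+1}$. By moving part of the second codeword into the first, each code can be given $N$ second codewords and
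$$M_1\lceil M_2/N\rceil\le M_1+M_1M_2/N\le2^{s_1+1}$$
first codewords. Then append the index of a serving code to the first codeword.

(b) Use the first layer of the first code, and send both codewords of the second code in the second layer. ∎

We call the code in (a) the *union* of the given codes.

## 3. Covering Lemma and Profiles

The next lemma uses the superposition random coding of [1, Lemmas 1 and 2]. We need a multiplicative bound because it will be applied to events of small probability.

**Lemma 2.** Let $(X,V,W)$ be discrete RVs, $y(v)$ and $z(v,w)$ be reconstruction maps, $\mathcal B\subseteq\mathcal X$, and $M_1,M_2$ be positive integers. Let $\mathcal F$ be the set of triples $(x,v,w)$ of positive probability such that $x\in\mathcal B$, the pair $(y(v),z(v,w))$ meets the distortion constraints for $x$, and
$$P_{V|X}(v|x)\le M_1P_V(v),\qquad P_{W|VX}(w|v,x)\le M_2P_{W|V}(w|v).$$
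Then some code with $M_1$ and $M_2$ codewords serves a subset of $\mathcal B$ of probability at least $\frac13\Pr\{\mathcal F\}$.

*Proof.* Draw $V_1,\dots,V_{M_1}$ independently from $P_V$. For each $j$, draw $W_{j1},\dots,W_{jM_2}$ independently from $P_{W|V}(\cdot|V_j)$. The encoders look for $(j,k)$ with $(x,V_j,W_{jk})\in\mathcal F$, and the decoders output $y(V_j)$ and $z(V_j,W_{jk})$.

With $c=1-e^{-1}$, we have $1-(1-t/M)^M\ge ct$ for $t\in[0,1]$. Fix $x$, and let $\phi(v)=\Pr\{\mathcal F\mid X=x,V=v\}$, taken to be zero if the condition has probability zero. Given $V_j=v$, each $k$ succeeds with probability at least $\phi(v)/M_2$. Hence some $k$ succeeds with probability at least $c\phi(v)$.

Whenever $\phi(v)>0$, we have $P_V(v)\ge P_{V|X}(v|x)/M_1$. So each $j$ succeeds with probability at least $c\Pr\{\mathcal F\mid X=x\}/M_1$, and some $j$ succeeds with probability at least $c^2\Pr\{\mathcal F\mid X=x\}$. Averaging over $x$ and using $c^2>1/3$ gives the lemma. ∎

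Fix $\tau\in(0,1]$. For each $p\in\mathcal C\cap\mathbb Z^2$, select codes of size $p$ one after another, each serving a set of not yet served symbols whose probability exceeds $\tau$. Stop when no such code exists. At most $1/\tau$ codes are selected. The set $\mathcal A_p$ of symbols that they serve has two properties:

- **(P1)** $\mathcal A_p$ is served by one code of size $p+\log(4/\tau)\mathbf 1$, by Lemma 1(a).
- **(P2)** No code of size $p$ serves a subset of $\mathcal X\setminus\mathcal A_p$ of probability greater than $\tau$.

**Definition 2.** The *profile* of $x$ is $\mathcal G(x)\triangleq\{p\in\mathcal C\cap\mathbb Z^2:x\in\mathcal A_p\}$.

The profiles of a source are constructed without reference to any other source.

## 4. Inner and Outer Bounds for Independent Sources

Let $X_1,\dots,X_m$ be independent sources with profiles $\mathcal G_1,\dots,\mathcal G_m$, constructed with the same $\tau$. Define
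$$F(s)\triangleq\Pr\{\mathcal G_1(X_1)+\dots+\mathcal G_m(X_m)\text{ contains a point }p\le s\}.$$

**Theorem 1 (Inner bound).** For every $s\in\mathbb R^2_{\ge0}$, some joint code of size $s+\kappa_{\rm I}\mathbf 1$ serves the sources with probability at least $F(s)$, where $\kappa_{\rm I}=m\log\bigl(4(s_2+1)^2/\tau\bigr)+2$.

*Proof.* There are at most $(s_2+1)^{2m}$ tuples of points $p^{(i)}\in\mathcal C\cap\mathbb Z^2$ with $\sum_ip^{(i)}\le s$. For each tuple, form the product of the codes in (P1). The union of these products has the stated properties. ∎

**Theorem 2 (Outer bound).** A joint code of size $s$ serves the sources with probability at most
$$F(s+\kappa_{\rm O}\mathbf 1)+4m(s_2+\kappa_{\rm O}+1)^2\tau,\qquad \kappa_{\rm O}=2(m+1)\log(2/\tau).$$

*Proof.* Let $W_1,W_2$ be the codewords, let $V_i=(W_1,X_1,\dots,X_{i-1})$, and define the RVs
$$u_i=\log\frac{P(V_i|X_i)}{P(V_i)},\qquad v_i=\log\frac{P(W_2|V_i,X_i)}{P(W_2|V_i)}.$$
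By independence, $2^{u_i}=P(W_1|X_1,\dots,X_i)/P(W_1|X_1,\dots,X_{i-1})$. Both sums therefore telescope:
$$\sum_iu_i=-\log P(W_1),\qquad\sum_iv_i=-\log P(W_2|W_1).$$
It follows that $\mathrm E[2^{\sum u_i}]\le M_1$ and $\mathrm E[2^{\sum v_i}]\le M_2$. Also $\mathrm E[2^{-u_i}]\le1$ and $\mathrm E[2^{-v_i}]\le1$. Put $g=\log(1/\tau)$. By Markov's inequality, except with probability $(2m+2)\tau$,
$$u_i,v_i\ge-g\ \text{ for all } i,\qquad\sum_iu_i\le\log M_1+g,\qquad\sum_iv_i\le\log M_2+g.\tag{1}$$
When (1) holds, the points
$$p^{(i)}=\bigl(\lceil u_i+g\rceil,\ \lceil u_i+g\rceil+\lceil v_i+g\rceil\bigr)$$
lie in $\mathcal C\cap\mathbb Z^2$ and satisfy $\sum_ip^{(i)}\le s+\kappa_{\rm O}\mathbf 1$. Each takes at most $(s_2+\kappa_{\rm O}+1)^2$ values.

Fix $i$ and one such value $p$. Apply Lemma 2 to $(X_i,V_i,W_2)$, with the $i$th outputs of the decoders as reconstruction maps, with $2^{p_1}$ and $2^{p_2-p_1}$ codewords, and with $\mathcal B=\{x:p\notin\mathcal G_i(x)\}$. Together with (P2), it gives
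$$\Pr\{\text{the code serves the sources, (1) holds, }p^{(i)}=p,\ p\notin\mathcal G_i(X_i)\}\le3\tau .$$
Summing over $i$ and $p$ and using $2m+2\le m(s_2+\kappa_{\rm O}+1)^2$ proves the theorem. ∎

For general sources, let $F_{n,\gamma}$ be the function $F$ for blocklength $n$, tolerance $\gamma$, and $\tau=n^{-3}$. If $s=O(n)$, then $\kappa_{\rm I}$ and $\kappa_{\rm O}$ are $O(\log n)$, and the last term in Theorem 2 is $O(1/n)$. We obtain the following formula.

**Corollary 1.** A point $S\in\mathbb R^2_{\ge0}$ belongs to $\mathcal R_{\rm J}$ if and only if $F_{n,\gamma}(n(S+\gamma\mathbf 1))\to1$ for every $\gamma>0$.

## 5. The Gain of Joint Coding

Fix $R_1,R_2\ge0$, and put $S=(R_1,R_1+R_2)$.

**Definition 3.** A vector $\Delta\in\mathbb R_{\ge0}^2$ is *sufficient* for a class of tuples of independent sources if, for every tuple in the class, $S\in\mathcal R_{\rm J}$ implies $S+\Delta\in\mathcal R_{\rm S}$.

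The next three theorems are our main results.

**Theorem 3.** $\Delta$ is sufficient for pairs of general sources if and only if
$$\Delta_1+\Delta_2\ge\min\{R_1,R_2\}.\tag{2}$$

**Theorem 4.** $\Delta$ is sufficient for pairs of stationary sources if and only if
$$\sqrt{\Delta_1}+\sqrt{\Delta_2}\ge\sqrt{\min\{R_1,R_2\}}.\tag{3}$$

**Theorem 5.** Let $m\ge2$.

(a) For $m$-tuples of general sources, and likewise for $m$-tuples of stationary sources, $(0,\Delta_2)$ is sufficient if and only if
$$\Delta_2\ge\min\{R_1,(m-1)R_2\}.\tag{4}$$

(b) Let $R_1,R_2>0$. For $m$-tuples of stationary sources, $\Delta$ is sufficient if
$$\sqrt{\Delta_1/R_2}+\sqrt{\Delta_2/R_1}\ge1.\tag{5}$$
If $R_1=R_2$, this condition is also necessary.

**Remark 2.** By (4), there is no gain when $R_1=0$ or $R_2=0$, so the effect requires two layers. When $R_1\ge(m-1)R_2$, separate coding at first-layer rate $R_1$ can require a second-layer rate arbitrarily close to $mR_2$.

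**Corollary 2.** The least constant $c$ such that $c\,\mathcal R_{\rm J}\subseteq\mathcal R_{\rm S}$ always holds is $4/3$ for two general sources, and $4-2\sqrt2=1.1715\ldots$ for two stationary sources. For any number of stationary sources, it is at most $1.175$.

*Proof.* It is enough to consider $S\in\mathcal C$, since $S_1$ can be replaced by $\min\{S_1,S_2\}$. Put $\Delta=(c-1)S$. We have
$$S_1+S_2\ge3\min\{R_1,R_2\},\qquad\sqrt{S_1}+\sqrt{S_2}\ge(1+\sqrt2)\sqrt{\min\{R_1,R_2\}},$$
with equality when $R_1=R_2$. Theorems 3 and 4 give the first two constants.

For the last claim, we may assume $t=S_1/S_2\in(0,1)$ by Remark 2. Then (5) reads $\sqrt{t/(1-t)}+1/\sqrt t\ge(c-1)^{-1/2}$. The left side is smallest at the root $t=0.4301\ldots$ of $t^2=(1-t)^3$, where it exceeds $2.393>0.175^{-1/2}$. ∎

We prove sufficiency in Sections 5.1–5.3 and necessity in Section 5.4.

### 5.1 Reduction to Finite Families of Sets

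Consider a set $\mathcal K=\mathcal P+\mathbb R^2_{\ge0}$, where $\mathcal P\subset\mathcal C$ is finite and nonempty. Let $a(\mathcal K)$ and $b(\mathcal K)$ be its least first and second coordinates. We call $\mathcal K$ *admissible* if
$$\bigl(a(\mathcal K),\,a(\mathcal K)+b(\mathcal K)\bigr)\in\mathcal K.\tag{6}$$
Finite nonempty families $\mathfrak K_1,\dots,\mathfrak K_m$ of admissible sets are *$S$-compatible* if $S\in\mathcal K_1+\dots+\mathcal K_m$ for every choice of $\mathcal K_i\in\mathfrak K_i$. Put
$$\mathcal I_i=\bigcap_{\mathcal K\in\mathfrak K_i}\mathcal K,\qquad\mathcal J_i=\bigcap_{\mathcal K\in\mathfrak K_i}\operatorname{conv}\mathcal K .$$

**Lemma 3.** Let $S\in\mathcal R_{\rm J}$.

(a) Suppose that $S+\Delta+2\rho\mathbf 1\in\sum_i\mathcal I_i$ for every $\rho>0$ and all $(S+\rho\mathbf 1)$-compatible families. Then $S+\Delta\in\mathcal R_{\rm S}$.

(b) If the sources are stationary and the same assumption holds with $\mathcal J_i$ in place of $\mathcal I_i$, then $S+\Delta\in\sum_i\mathcal R(\mathbf X_i)$.

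*Proof.* Fix $\gamma>0$, put $\rho=(m+1)\gamma$, and use the profiles of Corollary 1. Let $\Lambda$ be the finite set of $q\in\mathcal C\cap(\gamma\mathbb Z)^2$ with $q_2\le S_2+2\gamma$. Define
$$\mathcal P_i(x^n)=\{q\in\Lambda:p\le nq\text{ for some }p\in\mathcal G_i(x^n)\}.$$
Let $\epsilon_n$ be the probability that $\sum_i\mathcal P_i(X_i^n)$ has no point $q\le S+\rho\mathbf 1$. By Corollary 1 and rounding up, $\epsilon_n\to0$.

Call a value of $\mathcal P_i(X_i^n)$ *heavy* if its probability exceeds $\epsilon_n^{1/m}$. The other values have total probability at most $2^{|\Lambda|}\epsilon_n^{1/m}\to0$. By independence, each tuple of heavy values has probability greater than $\epsilon_n$. Its sum must therefore contain a point $q\le S+\rho\mathbf 1$.

For $\mathcal P\subseteq\Lambda$, let
$$\mathcal P^+=\mathcal P\cup\{(q_1,q_1+q_2'):q,q'\in\mathcal P\}.$$
Let $\mathfrak K_i$ consist of the sets $\mathcal P^++\mathbb R^2_{\ge0}$, where $\mathcal P$ is a heavy value for source $i$. For large $n$, these are $(S+\rho\mathbf 1)$-compatible families of admissible sets. By (P1) and both parts of Lemma 1, for each $q\in\Lambda^+$ there is a code $C_{i,q}$ of size $nq+O(\log n)\mathbf 1$ that serves every $x^n$ with $q\in\mathcal P_i(x^n)^+$. Here the unions involve $O(n^2)$ codes.

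(a) Choose $T^{(i)}\in\mathcal I_i$ with sum $S+\Delta+2\rho\mathbf 1$. The union of the codes $C_{i,q}$ with $q\le T^{(i)}$ has size $nT^{(i)}+O(\log n)\mathbf 1$. It serves every sequence whose value is heavy. Taking the product over $i$ and letting $\gamma\downarrow0$ proves the claim.

(b) Carry out the construction at one blocklength $k$. Take $k$ so large that the non-heavy values have probability at most $\gamma^2$, and the $O(\log k)$ term plus $\log(|\Lambda^+|+1)$ is at most $k\gamma$. Choose $T^{(i)}\in\mathcal J_i$ with sum $S+\Delta+2\rho\mathbf 1$.

Cut a length-$n$ sequence of source $i$ into $N=\lfloor n/k\rfloor$ blocks and a remainder. For each heavy $\mathcal P$, the point $T^{(i)}$ dominates a convex combination of points of $\mathcal P^+$. Assign these points to the blocks with value $\mathcal P$ in the corresponding proportions, up to rounding. Since $T^{(i)}\ge0$, the sum of all assigned points is at most $NT^{(i)}+O(1)\mathbf 1$, uniformly in the sequence.

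Use $C_{i,q}$ on a block assigned $q$, and a code of size zero on the other blocks and the remainder. There are at most $(|\Lambda^+|+1)^N$ assignments. The union of the resulting product codes therefore has size $n(T^{(i)}+\gamma\mathbf 1)+O(1)\mathbf 1$.

By stationarity and Markov's inequality, with probability at least $1-\gamma$ there are at most $\gamma N$ non-heavy blocks. On this event, for large $n$, the sequence is served with tolerance $\gamma+2\gamma d_{\max}$, where $d_{\max}$ bounds the distortion measures.

The points $T^{(i)}$ do not depend on $n$, and they stay bounded as $\gamma\downarrow0$. Their limits along a convergent subsequence belong to $\mathcal R(\mathbf X_i)$ and sum to $S+\Delta$. ∎

Each of (2)–(5) remains true when $R_1$, $\Delta_1$, and $\Delta_2$ are all increased by $\rho$. For (5), use $(\Delta_2+\rho)/(R_1+\rho)\ge\min\{1,\Delta_2/R_1\}$. Hence all the sufficiency claims follow from Lemma 3 and the next two lemmas.

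### 5.2 Direct Part for General Sources

**Lemma 4.** For $S$-compatible families, $S+\Delta\in\sum_i\mathcal I_i$ if (4) holds, or if $m=2$ and (2) holds.

*Proof.* For any $\mathcal K_i\in\mathfrak K_i$, we can write
$$S=\sum_ip^{(i)},\qquad p^{(i)}\in\mathcal K_i\cap\mathcal C.\tag{7}$$
Indeed, start with generating points whose sum is at most $S$. Raise their second coordinates until they sum to $S_2$. Then raise their first coordinates, staying in $\mathcal C$, until they sum to $S_1$.

Let $a_i$ and $b_i$ be the maxima of $a(\mathcal K)$ and $b(\mathcal K)$ over $\mathfrak K_i$. By (7), $\sum_ia_i\le R_1$ and $\sum_ib_i\le S_2$. By (6), $(a_i,a_i+b_i)\in\mathcal I_i$. So the conclusion holds for $\Delta=(0,R_1)$.

Next, for $w\in[0,R_2]$, put
$$t_i=\max_{\mathcal K\in\mathfrak K_i}\ \min_{p\in\mathcal K}\ \max\{p_1,p_2-w\}.$$
Then $(t_i,t_i+w)\in\mathcal I_i$. Apply (7) to the maximizing sets. The numbers $p_2^{(i)}-p_1^{(i)}$ are non-negative and sum to $R_2$, so
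$$\sum_it_i\le R_1+\sum_i\bigl|p_2^{(i)}-p_1^{(i)}-w\bigr|^+\le R_1+R_2-w.$$
Thus the conclusion holds for $\Delta=(R_2-w,(m-1)w)$. This settles (4). For $m=2$, it also settles the case $\Delta_1+\Delta_2\ge R_2$.

It remains to treat $m=2$ and $\Delta_1+\Delta_2=R_1$. Let $\ell_{\mathcal K}(t)=\min\{p_2:p\in\mathcal K,\ p_1\le t\}$, with $\min\emptyset=\infty$, and let $\ell_i=\max_{\mathcal K\in\mathfrak K_i}\ell_{\mathcal K}$. Then $(t,u)\in\mathcal I_i$ if and only if $u\ge\ell_i(t)$. By (6),
$$\ell_{\mathcal K}(t)\le a(\mathcal K)+b(\mathcal K)\quad\text{for }t\ge a(\mathcal K).\tag{8}$$

*Case 1: $a_1,a_2\le\Delta_2$.* Choose $t\ge a_1$ and $t'\ge a_2$ with $t+t'=R_1$. Take sets attaining $\ell_1(t)$ and $\ell_2(t')$, and write $S=p+p'$ as in (7). By (8), $\ell_1(t)\le p_2+\Delta_2$ and $\ell_2(t')\le p_2'+\Delta_2$. Since $p_1\le t$ or $p_1'\le t'$, at least one of these inequalities holds without the term $\Delta_2$. Hence $\ell_1(t)+\ell_2(t')\le S_2+\Delta_2$, as required.

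*Case 2: one of $a_1,a_2$ exceeds $\Delta_2$.* Assume $a_1>\Delta_2$, so that $a_2<\Delta_1$. By (7), $\ell_1(R_1)+\ell_2(R_1)\le S_2$. Choose $\beta_i\ge\ell_i(R_1)$ with $\beta_1+\beta_2=S_2$. Then $(R_1,\beta_i)\in\mathcal I_i$ and $b_i\le\beta_i$. It therefore suffices to prove $\ell_i(\Delta_1)\le\beta_i+\Delta_2$ for one $i$.

Suppose that this fails for $i=2$, so that some $\mathcal K'\in\mathfrak K_2$ has $\ell_{\mathcal K'}(\Delta_1)>\beta_2+\Delta_2$. Since $a(\mathcal K')<\Delta_1$, (8) gives $a(\mathcal K')>\Delta_2$. Take any $\mathcal K\in\mathfrak K_1$ and write $S=p+p'$ for the pair $\mathcal K,\mathcal K'$. Then $p_1'>\Delta_2$, and so $p_1<\Delta_1$.

- If $p_1\le\Delta_2$, then (8) gives $\ell_{\mathcal K}(\Delta_1)\le\Delta_2+\beta_1$.
- If $p_1>\Delta_2$, then $p_1'<\Delta_1$. Hence $p_2'>\beta_2$, and $\ell_{\mathcal K}(\Delta_1)\le p_2<\beta_1$.

Thus the inequality holds for $i=1$. ∎

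### 5.3 Direct Part for Stationary Sources

**Lemma 5.** For $S$-compatible families, $S+\Delta\in\mathcal J\triangleq\sum_i\mathcal J_i$ if $m=2$ and (3) holds, or if $R_1,R_2>0$ and (5) holds.

*Proof.* Identify $p\in\mathbb R^2$ with the affine function $p[\lambda]=\lambda p_1+(1-\lambda)p_2$ on $[0,1]$. Let $h_{\mathcal K}(\lambda)=\min_{p\in\mathcal K}p[\lambda]$. This function is concave and piecewise linear. It is non-increasing because the generating points lie in $\mathcal C$. By (6),
$$h_{\mathcal K}(\lambda)\le h_{\mathcal K}(1)+(1-\lambda)h_{\mathcal K}(0).\tag{9}$$
Equality holds at $\lambda=1$, so concavity places all slopes in $[-h_{\mathcal K}(0),0]$.

Put $h_i=\max_{\mathcal K\in\mathfrak K_i}h_{\mathcal K}$. We use three facts:

- The slopes of $h_i$ lie in $[-h_i(0),0]$.
- $T\in\mathcal J_i$ if and only if $T[\cdot]\ge h_i$.
- $\sum_ih_i\le S[\cdot]$, by compatibility.

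The set $\mathcal J$ is a polyhedron and is closed under increasing the coordinates.

*Condition (3).* Since $\mathcal J$ is closed, we may assume $\Delta_1,\Delta_2>0$. Suppose that $S+\Delta\notin\mathcal J$. Let $c>1$ be the least number with $S+c\Delta\in\mathcal J$, and put $E=c\Delta$. Write $S+E=T+T'$ with $T\in\mathcal J_1$ and $T'\in\mathcal J_2$. The functions $g_1=T[\cdot]-h_1$ and $g_2=T'[\cdot]-h_2$ are non-negative, and
$$g_1+g_2\ge E[\cdot]>0.\tag{10}$$
Their zero sets $Z_1,Z_2$ are therefore disjoint and compact.

If the convex hulls of $Z_1$ and $Z_2$ were disjoint, some affine function $e$ would be positive on $Z_1$ and negative on $Z_2$. For small $\epsilon>0$, both $g_1+\epsilon e$ and $g_2-\epsilon e$ would be strictly positive on $[0,1]$. Then $S+E$ would be interior to $\mathcal J$, contrary to the choice of $c$.

So the hulls meet. After exchanging the sources if necessary, there are $\mu<\lambda<\nu$ with $\lambda\in Z_1$ and $\mu,\nu\in Z_2$.

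Choose $\mathcal K\in\mathfrak K_1$ with $h_{\mathcal K}(\lambda)=T[\lambda]$. The convex function $(T-E)[\cdot]-h_{\mathcal K}$ is negative at $\lambda$. By (10), it is non-negative at $\mu$ and $\nu$, and hence at $0$ and $1$. That is,
$$h_{\mathcal K}(0)\le T_2-E_2,\qquad h_{\mathcal K}(1)\le T_1-E_1.$$
Substituting these in (9) and in $T[\lambda]\le h_{\mathcal K}(0)$ gives
$$T_1\ge\frac{E_1}{1-\lambda}+E_2,\qquad T_2-T_1\ge\frac{E_2}{\lambda}.\tag{11}$$

Since $h_2(0)\le T_2'$, the slopes of $g_2$ lie in $[T_1'-T_2',T_1']$. Also $g_2(\mu)=g_2(\nu)=0$, while $g_2(\lambda)\ge E[\lambda]$ by (10). Hence
$$T_1'\ge\frac{E[\lambda]}{\lambda},\qquad T_2'-T_1'\ge\frac{E[\lambda]}{1-\lambda}.\tag{12}$$
Add the corresponding inequalities in (11) and (12). The left sides sum to $R_1+E_1$ and $R_2+E_2-E_1$. With the Cauchy–Schwarz inequality, we obtain
$$\min\{R_1,R_2\}\ge\frac{E_1}{1-\lambda}+\frac{E_2}{\lambda}\ge c\bigl(\sqrt{\Delta_1}+\sqrt{\Delta_2}\bigr)^2.$$
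This contradicts (3).

*Condition (5).* Choose $\sigma\in[0,1]$ with $\Delta\ge(\sigma^2R_2,(1-\sigma)^2R_1)$. By separation, it suffices to find for each $\lambda\in[0,1]$ a point $T\in\mathcal J$ with $T[\lambda]\le(S+\Delta)[\lambda]$.

Fix $\lambda$ and $i$. Put $a=h_i(1)$, $b=h_i(0)$, and $v=h_i(\lambda)$. The slope bounds show that $x=b-v$ and $y=a+(1-\lambda)b-v$ are non-negative, and that
$$h_i(\mu)\le\begin{cases}\min\{v+x,\ v+b(\lambda-\mu)\},&\mu\le\lambda,\\ \min\{v,\ v+y+b(\lambda-\mu)\},&\mu\ge\lambda.\end{cases}$$
Average the two terms of each minimum with weights $1-\theta$ and $\theta$, where $\theta=x/(x+y)$ and $0/0=0$. In both cases we get the affine bound
$$h_i(\mu)\le v+\frac{xy}{x+y}+\theta b(\lambda-\mu).$$
Its right side defines a point $T^{(i)}\in\mathcal J_i$. Since $xy/(x+y)\le\sigma^2x+(1-\sigma)^2y$,
$$T^{(i)}[\lambda]\le v+\sigma^2(b-v)+(1-\sigma)^2\bigl(a+(1-\lambda)b-v\bigr).$$
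The coefficients of $a$, $b$, and $v$ on the right are non-negative. Summing over $i$ and using $\sum_ih_i\le S[\cdot]$ gives
$$\sum_iT^{(i)}[\lambda]\le S[\lambda]+\lambda\sigma^2R_2+(1-\lambda)(1-\sigma)^2R_1\le(S+\Delta)[\lambda].\qquad∎$$

### 5.4 Converse Part

All sources in this section have finite alphabets and levels $D_1=D_2=0$. A reconstruction letter is a *claim* that the source letter lies in a specified set, and the distortion is the fraction of false claims. We use three kinds of sources, whose letters are pairs $(A,B)$.

- **$\mathbf L(c)$, for $c\in\mathcal C$.** The source is memoryless, with $H(A)=c_1$ and $H(A,B)=c_2$. The claims in $\mathcal Z$ specify $(A,B)$. Those in $\mathcal Y$ specify either $A$ or $(A,B)$.

- **$\mathbf M(a,b)$, for $0<a<b$ with $2^a,2^b$ rational.** The source is memoryless and uniform on $\{1,\dots,Q\}^2$, where $Q2^{-a}$ and $Q2^{-b}$ are integers. An $A$-claim places $A$ in a set of $Q2^{-a}$ elements. A $B$-claim places $B$ in a set of $Q2^{-b}$ elements. The alphabet $\mathcal Z$ consists of the $B$-claims, and $\mathcal Y$ consists of both kinds.

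- **$\mathbf N(a,b)$, for $0<a<b$.** Here $Q\ge2^{4(b+2)}$. The reconstruction alphabets are as for $\mathbf M(a,b)$, except that a claim specifies the value of $A$ or of $B$. The sequences $A^n$ and $B^n$ are independent and uniform on sets of $2^{\lceil na\rceil}$ and $2^{\lceil nb\rceil}$ words. Distinct words in either set agree in fewer than $n/4$ positions. Such sets exist by the greedy Gilbert–Varshamov construction, since each chosen word excludes at most $2^nQ^{3n/4}$ words.

We form mixtures with equal weights on disjoint alphabets, allowing the claims of both components. A claim belonging to the other component is always false, so it cannot help.

Let $\mathcal R^\circ(\mathbf X)$ be defined like $\mathcal R(\mathbf X)$, with "infinitely many $n$" in place of "all large $n$".

**Lemma 6.**

(a) The point $c$ belongs to $\mathcal R(\mathbf L(c))$, and every $T\in\mathcal R^\circ(\mathbf L(c))$ satisfies $T\ge c$.

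(b) For $\mathbf X=\mathbf M(a,b)$ or $\mathbf N(a,b)$, the points $(a,a+b)$ and $(b,b)$ belong to $\mathcal R(\mathbf X)$. Every $T\in\mathcal R^\circ(\mathbf X)$ satisfies
$$T\ge\pi(a,a+b)+(1-\pi)(b,b)\tag{13}$$
for some $\pi\in[0,1]$. For $\mathbf N(a,b)$, we can take $\pi\in\{0,1\}$.

*Proof.* Part (a) follows from lossless source coding and Fano's inequality.

For $\mathbf N(a,b)$, achievability follows by sending the indices of the words. For $\mathbf M(a,b)$, we use Rimoldi's theorem ([4]; see also [1, Theorems 4 and 5]): for a finite-alphabet memoryless source, $(I(X;Y),I(X;Y,Z))$ is achievable whenever the expected distortions meet the levels. Let $Z$ be a uniformly chosen true $B$-claim. Let $Y$ be either an independently and uniformly chosen true $A$-claim, or $Z$ itself. These choices give the two points.

For (13), consider codes along a subsequence with tolerance $\gamma_n\to0$ and service probability tending to one.

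For $\mathbf M(a,b)$, sort the words $y^n$ by their fraction of $A$-claims. Some fraction $\pi_n$ accounts for service probability at least $1/(2n+2)$. A fixed word of this kind is within tolerance with probability at most $2^{-n(\pi_na+(1-\pi_n)b-o(1))}$. A fixed pair $(y^n,z^n)$ containing such a word is within tolerance with probability at most $2^{-n(\pi_na+b-o(1))}$. Union bounds over the $M_1$ words and the $M_1M_2$ pairs give (13), with $\pi$ a limit point of $\pi_n$.

For $\mathbf N(a,b)$, let $\gamma_n\le1/8$. A word with at least $n/2$ $A$-claims is within tolerance for at most one value of $A^n$, since two such values would agree in at least $n/4$ positions. The same holds for $B$. If words $y^n$ with at least $n/2$ $A$-claims account for service probability at least $1/3$, then $M_1\ge2^{na}/3$ and $M_1M_2\ge2^{n(a+b)}/3$. Otherwise the remaining words account for probability at least $1/3$, and $M_1\ge2^{nb}/3$. One of these alternatives occurs infinitely often. ∎

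We use two observations. First, $S\in\mathcal R_{\rm J}$ if, for every choice of mixture components, $S$ dominates a sum of points achievable for those components. This follows by taking the union of at most $2^m$ product codes.

Second, suppose that $S+\Delta\in\mathcal R_{\rm S}$. Passing to a subsequence on which the rates of the factors converge, we find $T^{(i)}\in\mathcal R^\circ(\mathbf X_i)$ with
$$\sum_iT^{(i)}\le S+\Delta.\tag{14}$$
If $\mathbf X_i$ is a mixture, then $T^{(i)}$ also lies in $\mathcal R^\circ$ of each component.

*Necessity in Theorems 3 and 4.* Let $0<a<b\le\min\{R_1,R_2\}$. Let $\mathbf X_1$ be $\mathbf N(a,b)$ or $\mathbf M(a,b)$. Let $\mathbf X_2$ be the mixture of $\mathbf L(S-(a,a+b))$ and $\mathbf L(S-(b,b))$. Both arguments lie in $\mathcal C$, and $S\in\mathcal R_{\rm J}$ by the first observation.

If (14) holds, then $T^{(2)}\ge S-(a,b)$ by Lemma 6(a). Hence $T^{(1)}\le(a,b)+\Delta$, and (13) gives
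$$\Delta_1\ge(1-\pi)(b-a),\qquad\Delta_2\ge\pi a.\tag{15}$$

If (2) fails, use $\mathbf N(a,b)$ with $b=\min\{R_1,R_2\}$ and $\Delta_2<a<b-\Delta_1$. Then (15) fails for both $\pi=0$ and $\pi=1$.

If (3) fails, we may increase $\Delta$ slightly so that both entries are positive and (3) still fails. Choose
$$\bigl(\sqrt{\Delta_1}+\sqrt{\Delta_2}\bigr)^2<b<\min\{R_1,R_2\},\qquad a=\frac{b\sqrt{\Delta_2}}{\sqrt{\Delta_1}+\sqrt{\Delta_2}}.$$
Then $\Delta_1/(b-a)+\Delta_2/a<1$. A small perturbation preserves this inequality and makes $2^a,2^b$ rational. With $\mathbf X_1=\mathbf M(a,b)$, both sources are stationary, and (15) fails for every $\pi$. ∎

Adding $m-2$ constant sources to the last example proves the necessity claim in Theorem 5(b).

*Necessity in Theorem 5(a).* Let $\Delta=(0,\Delta_2)$ violate (4). Choose $\eta\in(0,1)$ and
$$0<\beta<\beta'<\min\{R_2,R_1/(m-1)\}$$
with $(m-1)(1-\eta)\beta>\Delta_2$. For $i<m$, choose $\beta<a_i<b_i<\beta'$ with $2^{a_i},2^{b_i}$ rational, and put $c_i=a_i+\eta(b_i-a_i)$. Let the gaps $b_i-a_i$ decrease so quickly that
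$$\sum_{j=i+1}^{m-1}(b_j-a_j)\le c_i-a_i.\tag{16}$$
Put $\bar b=\sum_{i<m}b_i$ and $\bar c=\sum_{i<m}c_i$. For $i<m$, let $\mathbf X_i$ be the mixture of $\mathbf M(a_i,b_i)$ and $\mathbf L(c_i\mathbf 1)$. Let $\mathbf X_m$ be the mixture of $\mathbf L(S-\bar b\mathbf 1)$ and $\mathbf L(S-(\bar c,\bar c+\beta'))$. All these sources are stationary.

If $\mathbf X_m$ is in its first component, code each other source at $b_i\mathbf 1$. If it is in its second component, let $i$ be the least index whose source is in its $\mathbf M$-component. Code source $i$ at $(a_i,a_i+b_i)$, sources $j<i$ at $c_j\mathbf 1$, and sources $i<j<m$ at $b_j\mathbf 1$. By (16), the sum of these points is at most $(\bar c,\bar c+\beta')$. If there is no such $i$, use $c_j\mathbf 1$ for every $j<m$. Hence $S\in\mathcal R_{\rm J}$.

Suppose that (14) holds. Lemma 6(a) gives $T_1^{(i)}\ge c_i$ for $i<m$, and $T^{(m)}\ge S-(\bar c,\bar b)$. Since $\Delta_1=0$, it follows that $T_1^{(i)}=c_i$ for $i<m$. Then (13) forces $\pi\ge1-\eta$, so that $T_2^{(i)}\ge b_i+(1-\eta)\beta$. Summing the second coordinates gives $\Delta_2\ge(m-1)(1-\eta)\beta$, a contradiction. ∎

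**Remark 3.** The necessity claims remain true if both decoders of each source must use the same distortion measure. In every example $\mathcal Z\subseteq\mathcal Y$. Give both decoders the alphabet $\mathcal Y$, add $\epsilon\in(0,1)$ to the distortion of letters outside $\mathcal Z$, and use the levels $(\epsilon,0)$. Every old code remains valid. A new code with tolerance $\epsilon^2$ gives an old code with tolerance $2\epsilon$, after the second decoder's letters outside $\mathcal Z$ are replaced arbitrarily. Hence $S+\Delta\notin\mathcal R_{\rm S}$ persists for small $\epsilon$.

### 5.5 Discrete Stationary Memoryless Sources

Let $\mathbf X_1$ be a stationary memoryless source with finite alphabets, one additive distortion measure for both decoders, and levels $D_1\ge D_2$. Let $R(\cdot)$ be its rate-distortion function, and assume that $c=(R(D_1),R(D_2))$ is finite. The source is *successively refinable* [3] if $c\in\mathcal R(\mathbf X_1)$.

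**Theorem 6.** Such a source $\mathbf X_1$ is successively refinable if and only if $\mathcal R_{\rm J}=\mathcal R_{\rm S}$ for every general source $\mathbf X_2$ independent of it.

*Proof.* Suppose that $c\in\mathcal R(\mathbf X_1)$, and let $S$ be any point of $\mathcal R_{\rm J}$. Given $\delta>0$, use the continuity of $R(\cdot)$ to choose $\gamma\in(0,\delta)$ with $R(D_j+\gamma)>c_j-\delta$ for $j=1,2$.

Fix $j$, and consider the sequences whose profile contains a point $p$ with $p_2\le n(S_2+\gamma)$ and $p_j\le n(c_j-\delta)$. By (P1), they are covered at distortion $D_j+\gamma$ by at most $2^{n(c_j-\delta)+O(\log n)}$ words. The strong converse [17, Chapter 7] states that codes of rate bounded below $R(D)$ meet the level $D$ with probability tending to zero. So these sequences have vanishing probability.

By Corollary 1, with probability tending to one, $\mathcal G_2(X_2^n)$ therefore contains a point $p\le n(S-c+2\delta\mathbf 1)$. Applying Theorem 1 with $m=1$ and letting $\delta\downarrow0$ gives $S-c\in\mathcal R(\mathbf X_2)$. Hence $S\in\mathcal R_{\rm S}$.

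Conversely, suppose that $c\notin\mathcal R(\mathbf X_1)$. One-layer codes achieve $(c_1,c_1+c_2)$ and $(c_2,c_2)$. Let $\mathbf X_2$ be the mixture of $\mathbf L((c_2-c_1)\mathbf 1)$ and $\mathbf L((0,c_2))$. Then $S=(c_2,2c_2)\in\mathcal R_{\rm J}$.

If $S$ belonged to $\mathcal R_{\rm S}$, then (14) and Lemma 6(a) would give $c\in\mathcal R^\circ(\mathbf X_1)$. For a memoryless source, repeating a block code and applying the law of large numbers shows that $\mathcal R^\circ(\mathbf X_1)=\mathcal R(\mathbf X_1)$. This is a contradiction. ∎

## 6. Conclusion

We have shown that joint coding of independent sources can improve successive refinement. For two general sources, and for two stationary sources with bounded additive distortion measures, we determined the whole worst-case trade-off between the losses of separate coding. The corresponding rate factors are $4/3$ and $4-2\sqrt2$.

For three or more sources, the result is exact when the first-layer rate is unchanged, and in the stationary case when $R_1=R_2$. The rest of the trade-off for three or more sources remains open. In particular, we do not know whether the stationary factor, which lies between $4-2\sqrt2$ and $1.175$, depends on the number of sources.

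## References

[1] T. Matsuta and T. Uyematsu, "Non-asymptotic bounds and a general formula for the rate-distortion region of the successive refinement problem," arXiv:1802.07458, 2018.

[2] V. N. Koshelev, "Hierarchical coding of discrete sources," Problemy Peredachi Informatsii, vol. 16, no. 3, pp. 31–49, 1980.

[3] W. Equitz and T. Cover, "Successive refinement of information," IEEE Trans. Inf. Theory, vol. 37, no. 2, pp. 269–275, 1991.

[4] B. Rimoldi, "Successive refinement of information: Characterization of the achievable rates," IEEE Trans. Inf. Theory, vol. 40, no. 1, pp. 253–259, 1994.

[5] M. Effros, "Distortion-rate bounds for fixed- and variable-rate multiresolution source codes," IEEE Trans. Inf. Theory, vol. 45, no. 6, pp. 1887–1910, 1999.

[6] A. No, A. Ingber, and T. Weissman, "Strong successive refinability and rate-distortion-complexity tradeoff," IEEE Trans. Inf. Theory, vol. 62, no. 6, pp. 3618–3635, 2016.

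[7] L. Zhou, V. Y. F. Tan, and M. Motani, "Second-order and moderate deviations asymptotics for successive refinement," IEEE Trans. Inf. Theory, vol. 63, no. 5, pp. 2896–2921, 2017.

[8] V. Kostina and E. Tuncel, "Successive refinement of abstract sources," arXiv:1707.09567, 2017.

[9] T. S. Han, Information-Spectrum Methods in Information Theory, Springer, 2003.

[10] J. Nayak, E. Tuncel, D. Gündüz, and E. Erkip, "Successive refinement of vector sources under individual distortion criteria," IEEE Trans. Inf. Theory, vol. 56, no. 4, pp. 1769–1781, 2010.

[11] S. Watanabe, "The rate-distortion function for product of two sources with side-information at decoders," arXiv:1105.2864, 2011.

[12] L. Lastras and T. Berger, "All sources are nearly successively refinable," IEEE Trans. Inf. Theory, vol. 47, no. 3, pp. 918–926, 2001.

[13] I. Kontoyiannis and J. Zhang, "Arbitrary source models and Bayesian codebooks in rate-distortion theory," IEEE Trans. Inf. Theory, vol. 48, no. 8, pp. 2276–2290, 2002.

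[14] N. Merhav, "Successive refinement for lossy compression of individual sequences," arXiv:2502.16869, 2025.

[15] L. Lovász, "On the ratio of optimal integral and fractional covers," Discrete Math., vol. 13, no. 4, pp. 383–390, 1975.

[16] M. Karchmer, E. Kushilevitz, and N. Nisan, "Fractional covers and communication complexity," SIAM J. Discrete Math., vol. 8, no. 1, pp. 76–92, 1995.

[17] I. Csiszár and J. Körner, Information Theory: Coding Theorems for Discrete Memoryless Systems, 2nd ed., Cambridge University Press, 2011.
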